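# Taylor's Law in Distribution for Strongly Dependent Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor's law relates the variance of a sample to a power of its mean. For independent data with tail index $\alpha\in(0,1)$, the power is $(2-\alpha)/(1-\alpha)$ and the fluctuations have an explicit limit law. We show that this law survives strong dependence when the heavy tail is produced by a small denominator. Under a smoothness condition, a condition on pairs and a rank condition, the largest observations and all sample moments of order above $\alpha$ behave like those of an independent sample of random size. We assume no mixing, stationarity, decay of correlations or conditional independence. In particular, the result holds for negative powers of Gaussian variables under every sequence of correlation matrices whose off-diagonal entries stay away from $\pm1$. This confirms a speculation of Pillai and Meng for these data. The result also covers non-Gaussian linear models, networks with unbounded degrees, and densely sampled spatial fields. The proof shows that a stationary process of hyperplanes in infinite dimensions with linearly independent normals is a Cox process.

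## 1 Introduction

Heavy-tailed observations in ecology, finance and network science are seldom independent. Pillai and Meng (2016) proved that certain convex combinations of ratios of normal variables are Cauchy for every covariance matrix. They speculated that heavy tails can overwhelm dependence. Taylor's law offers a natural test of this idea.

Taylor's law (Taylor, 1961) asserts that the sample variance $V_n$ is approximately proportional to $M_{n,1}^b$, where $M_{n,1}$ is the sample mean. Brown, Cohen and de la Peña (2017) established it for independent one-sided stable variables, with
$$b=\frac{2-\alpha}{1-\alpha}.$$
Brown, Cohen, Tang and Yam (2021) treated higher moments and semivariances. Cohen, Davis and Samorodnitsky (2020) took up the speculation of Pillai and Meng for the data $X_i=|Z_i|^{-1/\alpha}$, with $Z_i$ equicorrelated standard normal variables. Such data become independent after conditioning on one common factor. Cheng, Cohen, Ling and Yam (2025) showed that a bound on pairwise covariances of truncated observations gives $\log V_n/\log M_{n,1}\to b$ in probability. They applied it to time series and bounded-degree networks, and considered conditional versions for strongly correlated data.

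Two questions remain. Can strong dependence be handled when no conditioning removes it? Can a condition on pairs give the limit distribution, and not only the exponent? In this article we answer both positively for data with small denominators.

One special case is as follows. Let $Z_1,\dots,Z_n$ be jointly Gaussian standard normal variables with $|\operatorname{Corr}(Z_i,Z_j)|\le\rho<1$ for $i\ne j$. The correlation matrix is otherwise arbitrary and may be singular. Then, for $X_i=|Z_i|^{-1/\alpha}$, the ratio $V_n/(nM_{n,1}^2)$ has exactly the same limit law as under independence. Our main theorem also allows non-Gaussian variables and correlations that tend to one.

Limit laws for dependent heavy-tailed sums usually require mixing or decaying correlations (Davis and Hsing, 1995; Sly and Heyde, 2008). The closest work in probability concerns the conjecture of Bauke and Mertens (2004) that the energy levels of disordered systems are locally Poisson. Bovier and Kurkova (2006) proved a general criterion for this. For every $k$, it requires near orthogonality of most $k$-tuples, a bound on the number of degenerate $k$-tuples, and a $k$-dimensional local limit theorem. Bovier and Kurkova (2005) found mixed Poisson limits in hierarchical models. Sinai (1991) and Major (1992) obtained Poisson limits for lattice points near rough random curves. Our theorem needs no orthogonality and no estimate for three or more simultaneous small values.

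The proof adapts two earlier ideas. The first comes from stationary line processes, whose second moments Davidson (1974) and Krickeberg (1974) related to those of Cox processes. Kallenberg (1977) showed that such processes need not be Cox; see also Kallenberg (2017). In infinitely many dimensions we obtain the moment identity in every order. The second idea is the radial isotropic position of Barthe (1998) and Forster (2002), which Dvir, Saraf and Wigderson (2014) used to study configurations with many linear dependencies. We use it to pass from pairs to arbitrary tuples.

Section 2 states the main results. Section 3 treats correlated and heterogeneous Gaussian denominators, and Section 4 treats network and spatial data. Section 5 discusses the scope of the results. The proofs are in the appendix.

## 2 Main Results: Taylor's Law with Strong Dependence

For each $n$ we observe
$$X_i=A_i\,Q(|Z_i|),\qquad i=1,\dots,n. \tag{1}$$
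The law of the random vectors $Z=(Z_i)$ and $A=(A_i)$ may change with $n$. The fixed function $Q:(0,\infty)\to[0,\infty)$ is nonincreasing and regularly varying at $0$ with index $-1/\alpha$, where $\alpha>0$. The scale factors $A_i$ are positive, may depend on one another arbitrarily, and satisfy
$$\sup_{n,i}\mathbb E\big(A_i^{q}+A_i^{-q'}\big)<\infty\quad\text{for some } q>\alpha,\ q'>0 .$$

With $Z_i$ standard normal and $A_i=1$, a suitable $Q$ produces any survival function $x^{-\alpha}l(x)$ with $l$ slowly varying. Model (1) contains both examples of Section 4 of Cheng et al. (2025). It also contains the powers $|Z_i'/Z_i|^{1/\alpha}$ of the ratios studied by Pillai and Meng.

Write $M_{n,p}:=n^{-1}\sum_iX_i^p$, $V_n:=M_{n,2}-M_{n,1}^2$ and $t_n:=Q(1/n)$. Let $X_{(1)}\ge X_{(2)}\ge\cdots$ be the order statistics. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put $S_p:=\sum_j\Gamma_j^{-p/\alpha}$ for $p>\alpha$.

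### 2.1 Auxiliary Results

The first result is a quantitative form of the Barthe–Forster normalization. We write $\cos(x,y):=\langle x,y\rangle/(|x||y|)$.

**Lemma 2.1 (Isotropic Position).** *Let $\theta_1,\dots,\theta_D$ be identically distributed random unit vectors in $\mathbb R^D$ with $|\det(\theta_1,\dots,\theta_D)|\ge\delta>0$ almost surely. There is a matrix $B$ with $\|B\|,\|B^{-1}\|\le\delta^{-2}$ such that, for independent copies $\theta,\theta'$ of $\theta_1$,*
$$\mathbb E\cos^2(B\theta,B\theta')\le 2/D .$$

Next, let $\mathbb S$ be a Polish space and let $u=(u_1,u_2,\dots):\mathbb S\to\mathbb R^{\mathbb N}$ be continuous, with $u_1\equiv1$. For a finitely supported sequence $h$, define the shear
$$\mathsf T_h(x,s):=(x+h\cdot u(s),\,s),\qquad (x,s)\in\mathbb R\times\mathbb S .$$
If $(x,s)$ represents the hyperplane $\{h:x+h\cdot u(s)=0\}$, then shears act as translations of hyperplanes.

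**Proposition 2.2 (Shear Invariance).** *Let $N$ be a point process on $\mathbb R\times\mathbb S$ with $\mathbb EN([0,1]\times\mathbb S)<\infty$, whose law is invariant under every $\mathsf T_h$. Suppose that, almost surely, the vectors $u(s)$ attached to the points of $N$, counted with multiplicity, are linearly independent. Then there is a random finite measure $\mu$ on $\mathbb S$ such that, given $\mu$, the process $N$ is Poisson with intensity $\mathrm{Leb}\otimes\mu$.*

### 2.2 Conditions on the Dependence

We describe the dependence by unit vectors $v_1,\dots,v_n$ in a Euclidean space, and put $\rho_{ij}:=\langle v_i,v_j\rangle$. For Gaussian $Z$ with unit variances, we take $(\rho_{ij})$ to be the correlation matrix.

**Condition S (smoothness).** There is a constant $C$ such that, for every $n$ and every vector $w$, the conditional laws of $Z$ and of $(Z_i+\langle v_i,w\rangle)_{i\le n}$ given $A$ are within total variation distance $C|w|$.

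**Condition P (pairs).** For every $T>0$,
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \max_{|E|\le\delta n^2}\ \mathbb P\big(|Z_i|\le T/n\text{ and }|Z_j|\le T/n\text{ for some }(i,j)\in E\big)=0,$$
where $E$ ranges over sets of pairs of distinct indices.

**Condition R (rank).** For every $k$, if $I_1,\dots,I_k$ are independent and uniform on $\{1,\dots,n\}$, then
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(\det(\rho_{I_aI_c})_{a,c\le k}\le\delta\big)=0 .$$

Like Condition A($p$) of Cheng et al. (2025), Condition P concerns pairs of large observations. It does not ask them to be nearly uncorrelated: a uniform bound $O(n^{-2})$ on their joint probability is enough. Condition R says that no positive fraction of the sample is explained by a bounded number of factors.

#### 2.2.1 Some Sufficient Conditions

**Proposition 2.3.** *Let $Z_i=Y_i+\langle v_i,\xi\rangle$, where $(Y,A)$ is independent of $\xi$. Suppose that the coordinates of $\xi$ are independent and have absolutely continuous densities $f$ whose Fisher informations $\int f'^2/f$ are uniformly bounded.*

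*(a) Condition S holds.*

*(b) Condition P holds if*
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \frac1{n^2}\sum_{i\ne j:\ |\rho_{ij}|>1-\eta}\min\big\{n,(1-\rho_{ij}^2)^{-1/2}\big\}=0. \tag{2}$$

*(c) Conditions P and R hold if $|\rho_{ij}|\le\rho<1$ for all $n$ and all $i\ne j$.*

Condition (2) is a discrete form of the criterion of Berman (1969) for a square-integrable local time.

### 2.3 Taylor's Law in Distribution

**Theorem 2.4 (Universal Limit Law).** *Assume Conditions S, P and R. Every subsequence has a further subsequence along which the following hold.*

*(a) The point process $\sum_i\delta_{nZ_i}$ converges in distribution to a homogeneous Poisson process on $\mathbb R$ with a random rate.*

*(b) There is an integrable random variable $\Lambda\ge0$, independent of $(\Gamma_j)$, such that*
$$\frac{X_{(j)}}{t_n}\xrightarrow{d}\Big(\frac{\Lambda}{\Gamma_j}\Big)^{1/\alpha},\qquad \frac{nM_{n,p}}{t_n^p}\xrightarrow{d}\Lambda^{p/\alpha}S_p,$$
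*jointly for any finitely many $j\ge1$ and $p>\alpha$.*

*(c) We have $\Lambda>0$ almost surely if*
$$\min_{i\le n}|Z_i|=O_p(1/n). \tag{3}$$

For independent, identically distributed data these limits hold with $\Lambda$ constant (LePage, Woodroofe and Zinn, 1981). Thus dependence and heterogeneity together only multiply the sample size by a random factor. This factor cancels from scale-free statistics.

**Corollary 2.5 (Taylor's Law).** *Assume Conditions S, P and R, and (3).*

*(a) For $h,k>\alpha$,*
$$\frac{\log M_{n,h}}{\log M_{n,k}}\xrightarrow{\mathbb P}\frac{h-\alpha}{k-\alpha}.$$

*(b) If $\alpha<1$, then along the whole sequence*
$$\frac{V_n}{nM_{n,1}^2}\xrightarrow{d}\frac{S_2}{S_1^2}.$$
*More generally, let $h\ge2$ be an integer. The central moment $n^{-1}\sum_i(X_i-M_{n,1})^h$ and the upper moment $n^{-1}\sum_i(X_i-M_{n,1})_+^h$, each divided by $n^{h-1}M_{n,1}^h$, converge in distribution to $S_h/S_1^h$.*

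*(c) If $\alpha<1$ and $Q(x)=x^{-1/\alpha}$, then along the subsequences of Theorem 2.4,*
$$\frac{V_n}{M_{n,1}^{b}}\xrightarrow{d}\Lambda^{-1/(1-\alpha)}\frac{S_2}{S_1^{b}} .$$
*Hence $\log V_n/\log M_{n,1}=b+O_p(1/\log n)$ along the whole sequence.*

*(d) For fixed $k$, the statistic $\alpha\sum_{j\le k}\log(X_{(j)}/X_{(k+1)})$ converges in distribution to the Gamma$(k,1)$ law.*

Part (d) gives asymptotically exact confidence intervals for $\alpha$, and hence for $b$, without estimating the dependence.

The next two examples show that neither Condition P nor Condition R can be dropped.

**Example 2.1.** Let $Z_{2i-1}=Z_{2i}$, with the distinct values independent and standard normal, and let $A_i=1$. Conditions S and R hold, but $X_{(1)}=X_{(2)}$.

**Example 2.2.** Let $n=m^2$, and sample the random linear trend $L(s)=\xi_0+s_1\xi_1+s_2\xi_2$ on the grid $m^{-1}\{1,\dots,m\}^2$, with $\xi$ standard normal. The data $X_s=|L(s)|^{-1/\alpha}$ have the form (1), with $Z_s$ the standardized $L(s)$. Since $(1-\rho_{ss'}^2)^{1/2}\ge c|s-s'|$, Proposition 2.3 gives Conditions S and P.

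The number of grid points in $(1/3,2/3]^2$ with $n|L(s)|\le T$ has mean at least $cT$ and second moment at most $C(T+T^2)$. For large $T$, the Paley–Zygmund inequality gives two such points $s,s'$ with probability bounded away from zero. Then $2s'-s$ is a third grid point, and $L(2s'-s)=2L(s')-L(s)$. So three of the numbers $nX_s^{-\alpha}$ lie in $[0,3T]$ and satisfy $y''=|2y'\pm y|$. This closed event has probability zero for the points $\Gamma_j/\Lambda$, so Theorem 2.4(b) fails. The example of Kallenberg (1977) rests on a similar lattice structure.

## 3 Taylor's Law with Correlated and Heterogeneous Data

For Gaussian denominators, imperfect correlation alone is sufficient.

**Theorem 3.1 (Arbitrary Correlations).** *Let $Z$ be Gaussian with unit variances and independent of $A$. Suppose that $|\mathbb EZ_i|\le L$ and $|\rho_{ij}|\le\rho<1$ for all $n$ and $i\ne j$. Then Conditions S, P and R, and (3), hold. Hence all conclusions of Theorem 2.4 and Corollary 2.5 hold.*

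The random factor $\Lambda$ can be read from the sample.

**Proposition 3.2.** *Let $Z$ be centered Gaussian with unit variances, let $A_i=1$, and assume (2) and Condition R. Put*
$$\Lambda_n(r):=(nr)^{-1}\#\{i:|Z_i|\le r\}.$$
*If $r_n\to0$ and $nr_n\to\infty$, then $\Lambda_n(r_n)\xrightarrow{d}\Lambda$ jointly with the limits in Theorem 2.4. If also $n^{-2}\sum_{i,j}\rho_{ij}^2\to0$, then $\Lambda=\sqrt{2/\pi}$, as under independence.*

When the means are unbounded, $t_n$ need not be the scale of the largest observations. Their ratios are still universal.

**Theorem 3.3 (Arbitrary Means).** *Let $Z$ be Gaussian with unit variances, arbitrary means $m_i$, and $|\rho_{ij}|\le\rho<1$ for $i\ne j$. Let $A_i=1$ and $\tau_n:=(2+\max_i|m_i|)^{-1}$. If $\#\{i:|Z_i|\le\tau_n\}\to\infty$ in probability, then for every $k$,*
$$\big(X_{(j)}/X_{(1)}\big)_{j\le k}\xrightarrow{d}\big((\Gamma_1/\Gamma_j)^{1/\alpha}\big)_{j\le k}.$$
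*In particular, Corollary 2.5(d) holds.*

**Remark 3.4.** The mechanism that produces the tail matters. Let $G_i=\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_i$, with $\xi_i$ independent standard normal variables and $0<\rho<1-\alpha$. The variables $X_i=(1-\Phi(G_i))^{-1/\alpha}$ are Pareto with index $\alpha$. Given $\xi_0$, they are independent and regularly varying with index $\beta=\alpha/(1-\rho)$. Their Taylor exponent is therefore $(2-\beta)/(1-\beta)\ne b$. These data satisfy the conditional covariance hypothesis in Theorem 4.1 of Cheng et al. (2025), so that statement needs a further assumption on the conditional tails.

## 4 Taylor's Law for Network and Spatial Data

The first application needs no upper bound on the degrees.

**Example 4.1.** Take any simple graph on $n$ vertices with degrees $d_i\ge2$. Apply the averaging scheme from the network simulations of Cheng et al. (2025) to independent standard normal variables:
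$$Z_i=(1+1/d_i)^{-1/2}\Big(\xi_i+\frac1{d_i}\sum_{j\sim i}\xi_j\Big).$$
Before normalization, the coefficient vectors of $Z_i$ and $Z_j$ have squared norms at most $3/2$. Their minor in coordinates $i,j$ is at least $3/4$. Hence $1-\rho_{ij}^2\ge1/4$, and Theorem 3.1 applies to every sequence of such graphs.

In spatial studies, one often samples a fixed region more and more densely. Neighboring correlations then tend to one, and the field may be analytic, so that any open set determines it.

**Theorem 4.1 (Dense Spatial Sampling).** *Let $Z(s)$, $s\in\mathbb R^d$, $d\ge2$, be a measurable, centered, stationary Gaussian field with unit variance and continuous correlation function $\rho$. Suppose that $|\rho(s)|<1$ for $s\ne0$ and that the spectral measure has infinite support. Observe $Q(|Z(s)|)$ at the $n=m^d$ points of $m^{-1}\{1,\dots,m\}^d$. Then Theorem 2.4(a) and (b) hold as $m\to\infty$, with*
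$$\Lambda=\lim_{r\downarrow0}\ r^{-1}\,\mathrm{Leb}\{s\in[0,1]^d:|Z(s)|\le r\},$$
*where the limit exists in $L^2$.*

This includes the Matérn and squared-exponential covariances. Here $\Lambda$ is twice the local time of the field at zero, and it vanishes if the field stays away from zero in the region.

## 5 Discussion

For heavy tails produced by small denominators, Conditions S, P and R reduce the effect of dependence to one random factor. This factor changes the intercept of Taylor's law. When it is positive, it leaves the exponent, the limit law of the coefficient of variation and the confidence intervals for $\alpha$ unchanged.

Under Condition S, only two obstructions are possible. Large values may occur together on a vanishing fraction of the pairs, or a positive fraction of the sample may be explained by finitely many factors. Examples 2.1 and 2.2 show that both can destroy the limit law. We do not claim that Conditions P and R are necessary for each individual array.

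Our proof uses compactness and gives no rate for the convergence in distribution. Such a rate would be useful, as would a description of the limit laws when Condition R fails.

## A Proofs for Section 2

### A.1 Proofs for Section 2.1

**Proof of Lemma 2.1.** For $\det B=1$, put $\Psi(B):=\mathbb E\log|B\theta|$. Then $\Psi(I)=0$, and Hadamard's inequality gives $D\Psi(B)\ge\log\delta$.

Let $\Sigma$ be the second moment matrix of $B\theta/|B\theta|$, and let $\Delta:=\Sigma-I/D$. Then $\operatorname{tr}\Delta=0$, $\|\Delta\|\le1$, and
$$\mathbb E\cos^2(B\theta,B\theta')=\operatorname{tr}\Sigma^2=1/D+\operatorname{tr}\Delta^2 .$$
Suppose that $\operatorname{tr}\Delta^2>1/D$. We have $\operatorname{tr}(\Delta\Sigma)=\operatorname{tr}\Delta^2$ and $\operatorname{tr}(\Delta^2\Sigma)\le\operatorname{tr}\Delta^2$. Jensen's inequality and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
$$\Psi(e^{-\Delta/4}B)-\Psi(B)\le\tfrac12\log\operatorname{tr}(e^{-\Delta/2}\Sigma)\le\tfrac12\log\big(1-\tfrac14\operatorname{tr}\Delta^2\big)<-\frac1{8D}.$$

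Start from $B=I$, and replace $B$ by $e^{-\Delta/4}B$ as long as $\operatorname{tr}\Delta^2>1/D$. The determinant stays equal to $1$, so the procedure stops after at most $8\log(1/\delta)$ steps. Each step multiplies $\|B\|$ and $\|B^{-1}\|$ by at most $e^{1/4}$. ∎

**Proof of Proposition 2.2.** *Step 1: the measure $\mu$.* Since $u_1\equiv1$, the process $N$ is stationary in $x$. Let $\mu$ be the conditional mean of $N([0,1)\times\cdot)$ given the translation-invariant $\sigma$-field. Apply the ergodic theorem to a countable convergence-determining class on $\mathbb S$. Almost surely, as $L\to\infty$,
$$\frac1L\sum_{(x,s)\in N}\delta_{(x/L,\,s)}\to\mathrm{Leb}\otimes\mu \tag{4}$$
weakly on $J\times\mathbb S$ for every bounded interval $J$. In particular, $\mu=\mu(N)$ is a function of $N$.

On each set $\{|h\cdot u|\le c\}$, the shear $\mathsf T_h$ moves points by a bounded amount, which does not affect the limit in (4). Hence $\mu(\mathsf T_hN)=\mu(N)$ almost surely, for each $h$.

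*Step 2: averaging over shears.* Fix $k$ and coordinates $r_1<\dots<r_k$. For $\mathbf s\in\mathbb S^k$, let $K=K(\mathbf s):=(u_{r_c}(s_a))_{a,c\le k}$. Let $\varphi\ge0$ be continuous with compact support in $\mathbb R^k$. Let $\chi\ge0$ be bounded and continuous on $\mathbb S^k$, and zero unless $K$ lies in a fixed compact set of invertible matrices. Define
$$F(N):=\sum\varphi(\mathbf x)\chi(\mathbf s),$$
where the sum is over ordered $k$-tuples of points of $N$. Tuples with a repeated point contribute zero.

Regard $h\in\mathbb R^k$ as a sequence supported on $r_1,\dots,r_k$. Let $\psi$ be a continuous, compactly supported probability density on $\mathbb R^k$. The substitution $\mathbf y=\mathbf x+LKh$ gives
$$F_L:=\int F(\mathsf T_{Lh}N)\psi(h)\,dh=\frac1{L^k}\sum\frac{\chi(\mathbf s)}{|\det K|}\int\varphi(\mathbf y)\,\psi\Big(K^{-1}\frac{\mathbf y-\mathbf x}{L}\Big)d\mathbf y .$$
As a function of $(\mathbf z,\mathbf s)$ with $\mathbf z=\mathbf x/L$, the summand converges uniformly to
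$$\chi(\mathbf s)\,|\det K|^{-1}\,\psi(-K^{-1}\mathbf z)\int\varphi .$$
For $L\ge1$, it vanishes when $\mathbf z$ is outside a fixed bounded set. By (4),
$$F_L\to F_\infty:=\int\varphi\,d\mathbf x\int\chi\,d\mu^{\otimes k}\quad\text{almost surely.}$$

*Step 3: expectations.* Let $W\ge0$ be a bounded measurable function of $\mu$ that vanishes when $\mu(\mathbb S)$ exceeds some constant. By Step 1 and Fubini's theorem, $WF_L$ is an average of random variables, each distributed as $WF$. By concavity of $y\mapsto y\wedge M$,
$$\mathbb E[(WF)\wedge M]\le\lim_{L\to\infty}\mathbb E[(WF_L)\wedge M]\le\mathbb E[WF_\infty]<\infty .$$
Letting $M\to\infty$ shows that $WF$ is integrable. The averages $WF_L$ are therefore uniformly integrable, and
$$\mathbb E[WF]=\lim_{L\to\infty}\mathbb E[WF_L]=\mathbb E[WF_\infty].$$

Let $O_k$ be the set of $k$-tuples for which $u(s_1),\dots,u(s_k)$ are linearly independent. It is the union of the countably many sets $\{\det K\ne0\}$. By hypothesis, it contains all tuples of distinct points of $N$. Since $W$, $\varphi$ and $\chi$ are arbitrary, the $k$th factorial moment measure of $N$ given $\mu$ is the restriction of $(\mathrm{Leb}\otimes\mu)^{\otimes k}$ to $O_k$.

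*Step 4: conclusion.* Work under a regular conditional law given $\mu$. Then $N$ is still stationary, and its intensity is $\mathrm{Leb}\otimes\mu$ by the case $k=1$.

Suppose that $\mu(u\in U)>0$ for some finite-dimensional subspace $U$. The points with $u(s)\in U$ form a stationary process that is nonempty with positive probability. A nonempty stationary point process on the line is almost surely infinite, which contradicts linear independence.

Thus $\mu(u\in U)=0$ for all such $U$. By Fubini's theorem, the complement of $O_k$ is null for $(\mathrm{Leb}\otimes\mu)^{\otimes k}$. All factorial moment measures of $N$ are therefore those of a Poisson process. They determine its law, because Poisson counts have finite exponential moments. ∎

### A.2 Proof for Section 2.2

**Proof of Proposition 2.3.** (a) Let $J$ bound the Fisher informations. Then
$$\int\big(\sqrt{f(x+t)}-\sqrt{f(x)}\big)^2dx\le Jt^2/4 .$$
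The squared Hellinger distance is subadditive over products, and its square root bounds the total variation distance. Hence the laws of $\xi+w$ and $\xi$ are within distance $\sqrt J|w|/2$.

(b) The coordinate densities are bounded by $\int|f'|\le\sqrt J$. We use the following theorem of Rudelson and Vershynin (2015). If a vector has independent coordinates with densities at most $K$, then its orthogonal projection on any $k$-dimensional subspace has density at most $(C_0K)^k$, where $C_0$ is absolute. Applying this with $k=1,2$, conditionally on $Y$, gives
$$\mathbb P(|Z_i|\le T/n,\ |Z_j|\le T/n)\le C_T\,n^{-2}\min\{n,(1-\rho_{ij}^2)^{-1/2}\}.$$
The pairs of $E$ with $|\rho_{ij}|\le1-\eta$ contribute at most $C_T\delta/\sqrt\eta$. The other pairs are controlled by (2). Let $\delta\downarrow0$ and then $\eta\downarrow0$.

(c) Condition (2) is immediate. Put $\eta=1-\rho$, so that $|v_i-v_j|^2\ge2\eta$ for $i\ne j$. If $v_i$ and $v_j$ are within $\sqrt\eta/2$ of a subspace, their projections on it are at least $\sqrt\eta$ apart. Comparing volumes gives
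$$\#\{i:\operatorname{dist}(v_i,U)\le\sqrt\eta/2\}\le(1+2/\sqrt\eta)^{\dim U} \tag{5}$$
for every subspace $U$. So, with probability tending to one, each $v_{I_a}$ is farther than $\sqrt\eta/2$ from the span of its predecessors. The Gram determinant is then at least $(\eta/4)^k$. ∎

### A.3 Proofs for Section 2.3

**Proof of Theorem 2.4.** We may assume that the $v_i$ span their space, which then has dimension at most $n$. Taking $w=tv_i$ in Condition S gives $\mathbb P(x<Z_i\le x+t\mid A)\le Ct$. Thus each $Z_i$ has a conditional density at most $C$.

*Step 1: marks and tightness.* Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in this space, independent of $(Z,A)$. Define
$$\kappa_i:=(\langle v_i,g_r\rangle)_{r\ge1},\qquad s_i:=(A_i,\kappa_i),\qquad N_n:=\sum_{i\le n}\delta_{(nZ_i,s_i)} .$$
The marks lie in the Polish space $\mathbb S$ of pairs $(a,\kappa)\in(0,\infty)\times\mathbb R^{\mathbb N}$ whose coordinate $\kappa(1)$ is nonzero. We test measures on $\mathbb R\times\mathbb S$ against bounded continuous functions that vanish for large $|x|$.

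Let $\pi_n$ be the average of the laws of the $s_i$. Each $\kappa_i$ is a sequence of independent standard normal variables. Together with the moment bound on $A_i$, this shows that $(\pi_n)$ is tight. The density bound gives $\mathbb EN_n\le C\,\mathrm{Leb}\otimes\pi_n$, so $(N_n)$ is tight (Kallenberg, 2017, Chapter 4). Pass to a subsequence along which $\pi_n\to\pi$ and $N_n\xrightarrow{d}N$. Then
$$\mathbb EN\le C\,\mathrm{Leb}\otimes\pi. \tag{6}$$

*Step 2: invariance.* Fix a finitely supported $h$. Applying the map $(x,s)\mapsto(x+h\cdot\kappa,s)$ to $N_n$ amounts to replacing $Z_i$ by $Z_i+\langle v_i,w\rangle$, where $w=n^{-1}\sum_rh_rg_r$. Apply Condition S conditionally on $(g_r)$. The law of $N_n$ changes in total variation by at most
$$C\,\mathbb E|w|\le C|h|/\sqrt n\to0 .$$
Let $f\ge0$ be bounded, continuous, and zero when $|x|+|h\cdot\kappa|$ is large. Both $f$ and its composition with the map are admissible test functions. Their integrals against $N$ therefore have the same law. By monotone convergence of Laplace functionals, the law of $N$ is invariant under the map.

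*Step 3: linear independence.* Fix $T>0$, $k\ge2$ and $\varepsilon>0$, and let $H:=\{i:n|Z_i|\le T\}$. By Condition P, we can choose $D\ge2$ with the following property. For large $n$, any fixed set of at most $16k^2n^2/D$ pairs contains a pair of distinct elements of $H$ with probability at most $\varepsilon$.

Let $\theta_i\in\mathbb R^D$ consist of the first $D$ coordinates of $\kappa_i$, normalized to unit length. Consider $D$ indices with Gram matrix $R$. The $D\times D$ matrix of their unnormalized coordinates has the law of $R^{1/2}\Xi$, where $\Xi$ has independent standard normal entries. By Condition R, there is $\delta>0$ such that, for large $n$,
$$\mathbb P\big(|\det(\theta_{I_1},\dots,\theta_{I_D})|<\delta\big)\le\varepsilon/D .$$
With probability at least $1-\varepsilon$, the conditional probability of this event given $(g_r)$ is at most $1/D$. Fix such a realization of $(g_r)$.

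Condition the tuple $(I_1,\dots,I_D)$ on the determinant being at least $\delta$ in absolute value. The resulting law is exchangeable, and its marginal is within total variation distance $1/D$ of uniform. Lemma 2.1 gives a matrix $B$ with $\|B\|,\|B^{-1}\|\le\delta^{-2}$ and
$$\frac1{n^2}\sum_{i,j}\cos^2(B\theta_i,B\theta_j)\le\frac4D .$$
Hence at most $16k^2n^2/D$ pairs satisfy $|\cos(B\theta_i,B\theta_j)|>1/(2k)$. This set of pairs depends only on $(g_r)$, which is independent of $H$. With conditional probability at least $1-\varepsilon$, it contains no pair of distinct elements of $H$.

In that case, any $k$ of the unit vectors $B\theta_i/|B\theta_i|$ with $i\in H$ have a Gram matrix whose eigenvalues are at least $1/2$. Thus, with probability at least $1-2\varepsilon$, all distinct $i_1,\dots,i_k\in H$ satisfy
$$\Big|\sum_{j\le k}c_j\theta_{i_j}\Big|\ge\frac{\delta^4}{2}|c|\qquad\text{for all }c\in\mathbb R^k. \tag{7}$$

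The set of point measures having $k$ points with $|x|<T$ that violate (7) is open. By the portmanteau theorem, $N$ belongs to it with probability at most $2\varepsilon$. Any $k$ points with linearly dependent $\kappa$ violate (7), whatever $D$ and $\delta$ are. Since $\varepsilon$, $T$ and $k$ are arbitrary, the sequences $\kappa$ attached to the points of $N$ are almost surely linearly independent.

*Step 4: the Cox property.* Change coordinates to $x'=x/\kappa(1)$, and put $u(s)=\kappa/\kappa(1)$. By (6), the mean number of points with $x'\in[0,1]$ is at most $C\int|\kappa(1)|\,d\pi<\infty$. Steps 2 and 3 verify the other hypotheses of Proposition 2.2.

Changing back, we find a random measure $\mu$ such that $N$ is conditionally Poisson with intensity $\mathrm{Leb}\otimes\mu$. By (6), $\mathbb E\mu\le C\pi$. This proves (a), with rate $\mu(\mathbb S)$.

*Step 5: moments.* Put $\Lambda:=2\int a^\alpha\,d\mu$, which has finite mean. Given $\mu$, the values $a|x|^{-1/\alpha}$ at the points of $N$ form a Poisson process. Its mean number of values above $y$ is $\Lambda y^{-\alpha}$. These values can therefore be represented as $(\Lambda/\Gamma_j)^{1/\alpha}$.

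Regular variation gives $Q(|x|/n)/t_n\to|x|^{-1/\alpha}$ locally uniformly for $x\ne0$. So, for fixed $T$, the finite family $\{X_i/t_n:n|Z_i|\le T\}$ converges in distribution to the family of these values with $|x|\le T$.

For $\alpha<p\le q$, the density bound and Karamata's theorem give
$$\mathbb E\sum_{i:\,n|Z_i|>T}\Big(\frac{X_i}{t_n}\Big)^p\le\frac{C'n}{t_n^p}\Big(\int_{T/n}^1Q(y)^p\,dy+Q(1)^p\Big)\longrightarrow\frac{C'\,T^{1-p/\alpha}}{p/\alpha-1}.$$
The limit tends to zero as $T\to\infty$. Since $\ell^p$ norms decrease in $p$, the omitted observations are negligible in probability for every $p>\alpha$, and also in the supremum norm. Letting $T\to\infty$ proves (b).

Finally, $\Lambda=0$ exactly when $\mu=0$, and
$$\mathbb P(\mu=0)=\lim_{T\to\infty}\lim_{n\to\infty}\mathbb P\big(n\min_i|Z_i|>T\big).$$
This proves (c). ∎

**Proof of Corollary 2.5.** It suffices to work along the subsequences of Theorem 2.4, where $\Lambda>0$. Part (a) follows from $\log t_n\sim\alpha^{-1}\log n$.

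For $\alpha<1<h$, the theorem gives
$$\frac{M_{n,h}}{n^{h-1}M_{n,1}^h}\xrightarrow{d}\frac{S_h}{S_1^h},$$
so $M_{n,1}^h=o_p(M_{n,h})$. By Minkowski's inequality, the $h$th roots of the upper moment and of $M_{n,h}$ differ by at most $M_{n,1}$. The central and upper moments differ by at most $M_{n,1}^h$. Both are therefore $M_{n,h}(1+o_p(1))$, which proves (b).

Part (c) follows from $b(1/\alpha-1)=2/\alpha-1$ and $(2-b)/\alpha=-1/(1-\alpha)$. The limit in (d) is $\sum_{j\le k}\log(\Gamma_{k+1}/\Gamma_j)$. It is Gamma$(k,1)$ because the ratios $\Gamma_j/\Gamma_{k+1}$ are uniform order statistics. ∎

## B Proofs for Section 3

**Proof of Theorem 3.1.** Write $Z_i=m_i+\langle v_i,\xi\rangle$, with $\xi$ standard Gaussian in $\mathbb R^n$. By Proposition 2.3, only (3) remains to be proved.

Put $\eta=1-\rho$ and fix $K$. Let $\Pi$ project on $K$ leading eigenvectors of $n^{-1}\sum_iv_iv_i^{\top}$, and let $w_i:=v_i-\Pi v_i$. This matrix has trace one, so its remaining eigenvalues are at most $1/K$. Hence
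$$\frac1{n^2}\sum_{i,j}\langle w_i,w_j\rangle^2\le\frac1K. \tag{8}$$
By (5), the set $J:=\{i:|w_i|^2\ge\eta/4\}$ omits a number of indices that is bounded as $n\to\infty$. Define
$$H:=T^{-1}\#\{i\in J:|Z_i|\le T/n\},\qquad \widetilde H:=\mathbb E(H\mid\Pi\xi).$$

For $i\ne j$, the $(i,j)$ term of $\mathbb EH^2$ is $T^{-2}$ times the integral over $[-T/n,T/n]^2$ of a bivariate normal density with correlation $\rho_{ij}$. The corresponding term of $\mathbb E\widetilde H^2$ has the same form, with correlation $\langle\Pi v_i,\Pi v_j\rangle=\rho_{ij}-\langle w_i,w_j\rangle$.

Both correlations have absolute value at most $1-\eta/4$. On this range, and on bounded sets, the density is Lipschitz in the correlation. The diagonal terms of $\mathbb EH^2$ sum to at most $1/T$. By (8), for large $n$,
$$\mathbb E(H-\widetilde H)^2=\mathbb EH^2-\mathbb E\widetilde H^2\le T^{-1}+C_{\eta,L}K^{-1/2}.$$

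With probability at least $1-2/t^2$, at least half of the indices satisfy $|\langle v_i,\Pi\xi\rangle|\le t$. For such $i\in J$, the conditional density of $Z_i$ on $[-1,1]$ is bounded below in terms of $\eta$, $L$ and $t$. On this event and for large $n$, we have $\widetilde H\ge c$, where $c=c(\eta,L,t)>0$ does not depend on $K$ or $T$. Therefore
$$\limsup_{n\to\infty}\mathbb P\big(n\min_i|Z_i|>T\big)\le\frac2{t^2}+\frac{T^{-1}+C_{\eta,L}K^{-1/2}}{c^2}.$$
Let $K\to\infty$, then $T\to\infty$, then $t\to\infty$. ∎

**Proof of Proposition 3.2.** Let $T\ge1$ and $r,r'\in[T/n,1/T]$. The diagonal terms of $\mathbb E[\Lambda_n(r)\Lambda_n(r')]$ sum to at most $1/T$. The remaining terms are
$$\frac1{n^2}\sum_{i\ne j}\frac{\mathbb P(|Z_i|\le r,\ |Z_j|\le r')}{rr'} .$$
Each summand is at most $\min\{n,(1-\rho_{ij}^2)^{-1/2}\}$. As $T\to\infty$, it converges to $(2/\pi)(1-\rho_{ij}^2)^{-1/2}$, uniformly over $|\rho_{ij}|\le1-\eta$. By (2),
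$$\lim_{T\to\infty}\ \limsup_{n\to\infty}\ \sup_{r,r'\in[T/n,1/T]}\mathbb E\big(\Lambda_n(r)-\Lambda_n(r')\big)^2=0. \tag{9}$$

In the proof of Theorem 2.4, $\Lambda_n(T/n)$ converges jointly with $N_n$ to $T^{-1}N([-T,T]\times\mathbb S)$. As $T\to\infty$, this tends to $2\mu(\mathbb S)=\Lambda$. Together with (9), this proves the first claim.

If $n^{-2}\sum\rho_{ij}^2\to0$, the same computation gives $\mathbb E\Lambda_n(r_n)^2\to2/\pi$. Since $\mathbb E\Lambda_n(r_n)\to\sqrt{2/\pi}$, the second claim follows. ∎

**Proof of Theorem 3.3.** Write $G=Z-m$, $\tau=\tau_n$ and $c=\sqrt{1-\tau^2}$. Let $G^*$ be an independent copy of $G$. Then $G':=cG+\tau G^*$ and $G'':=\tau G-cG^*$ are independent copies of $G$, and
$$Z_i/\tau=m_i'+G_i'',\qquad m_i':=(m_i+cG_i')/\tau .$$
If $|Z_i|\le\tau$, then $|\tau G_i|\le1$, and so $|m_i'|\le2+|G_i^*|$.

Let $J:=\{i:|m_i'|\le L\}$. Since $G^*$ is independent of $Z$, the following two events hold together with probability at least $1-(k+2)\mathbb P(|G_1^*|>L-2)-o(1)$:

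- $J$ contains the indices of the $k$ smallest $|Z_i|$;
- $J$ contains at least half of the indices with $|Z_i|\le\tau$.

Given $G'$, the vector $(Z_i/\tau)_{i\in J}$ satisfies the hypotheses of Theorem 3.1. That theorem holds for all arrays, so its conclusions are uniform over such vectors as $|J|\to\infty$. Hence the $k$ smallest values of $|Z_i|$ over $J$ tend to zero in probability, and their ratios to the smallest converge in distribution to $(\Gamma_j/\Gamma_1)_{j\le k}$. Let $L\to\infty$ and use the regular variation of $Q$. ∎

## C Proof for Section 4

**Proof of Theorem 4.1.** Condition S holds by Proposition 2.3.

We next verify (2). Let $\sigma$ be the spectral measure. Since $|\rho(s)|<1$ for $s\ne0$, its support spans $\mathbb R^d$. For a large constant $L$ and small $s$,
$$1-\rho(s)=\int(1-\cos\langle\lambda,s\rangle)\,d\sigma\ge\tfrac14\int_{|\lambda|\le L}\langle\lambda,s\rangle^2d\sigma\ge c|s|^2 .$$
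By continuity, $1-\rho(s)^2\ge c'|s|^2$ on $[-1,1]^d$. Summing $|s|^{-1}$ over nonzero grid differences with $|s|\le C\sqrt\eta$, we find that the normalized sum in (2) is $O(\eta^{(d-1)/2})$. This proves (2).

For Condition R, put $v_s:=e^{i\langle\cdot,s\rangle}\in L^2(\sigma)$. These vectors have Gram matrix $(\rho(s-s'))$. We claim that $E_U:=\{s:v_s\in U\}$ is Lebesgue null for every finite-dimensional subspace $U$.

Otherwise, choose $U$ of least dimension with $E_U$ of positive measure. For all small $t$, the set $E_U\cap(E_U+t)$ has positive measure, and on it $v_s\in U\cap v_tU$. Minimality gives $v_tU=U$ for small $t$, and hence for all $t$. Then $U$ contains every $v_s$. These vectors have dense span, so $L^2(\sigma)$ is finite-dimensional. This contradicts the infinite support of $\sigma$.

It follows that the Gram determinant at $k$ independent uniform points of $[0,1]^d$ is almost surely positive. It is a continuous function of the points, so Condition R holds for the grids.

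For fixed $r$, the field $\mathbf 1\{|Z(s)|\le r\}$ is mean-square continuous. Hence
$$\Lambda_n(r)\to r^{-1}\mathrm{Leb}\{s\in[0,1]^d:|Z(s)|\le r\}\quad\text{in }L^2 .$$
By (9), these limits converge in $L^2$ as $r\downarrow0$, and $\Lambda_n(r_n)$ has the same limit. Proposition 3.2 identifies it with $\Lambda$ along every subsequence of Theorem 2.4. The whole sequence therefore converges. ∎
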